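\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,float,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\al}{\alpha}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Asymptotic properties of distributed dual averaging\\ when the dual variables are rarely exchanged}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For stochastic optimization over a polyhedron, distributed dual averaging reaches the optimal face in finite time and is asymptotically efficient. Its messages, however, are the dual variables, which stay dense when the solution is sparse. We ask how often they must be sent if the agents exchange only their primal estimates in the other rounds. Almost sure convergence, asymptotic normality and asymptotic efficiency turn out to hold for every schedule, with unchanged covariances. Identification does not. If the dual variables are never sent, a discrete obstacle problem on the mean network determines which agents identify which constraints. For all agents to identify the optimal face, the number of dual exchanges needed in $n$ iterations is in general of exact order $\log n$ on a fixed network and $\log n\log\log n$ under random gossip. We also characterize the schedules that succeed on every problem. An exactly solvable example on a cycle illustrates the results.
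\end{abstract}

\section{Introduction}
Gossip methods for minimizing a sum of private objective functions under constraints are of two main kinds. In projection methods the agents average their estimates \cite{NOP}. In distributed dual averaging (DDA) they average dual variables, which accumulate past gradients, and each agent obtains its estimate by projecting its dual variable \cite{DAW}. Without constraints the two kinds essentially coincide, and central limit theorems are available for them and for primal-dual methods \cite{BFH,MBF,LCF}.

With constraints, the dual averaging method of Nesterov \cite{Nes} has the advantage that it finds the active constraints in spite of gradient noise. Lee and Wright \cite{LW} proved this with high probability. Duchi and Ruan \cite{DR} proved almost sure identification in finite time and deduced asymptotic efficiency for linear constraints. Zhao, Chen and Liu \cite{ZCL} carried this theory over to DDA on random networks. They showed that the projection of the average dual variable identifies the active set, and that the estimates of each agent are asymptotically normal and, after time averaging, efficient. These three results assume that the dual variables are mixed at a constant rate.

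A practical motivation given in \cite{ZCL} is that identification saves computation and storage in sparse problems. It does not save communication. On the nonnegative orthant, for instance, the dual variables tend to $-\infty$ in exactly the coordinates where the solution vanishes. The agents then hold sparse estimates and send dense messages. It is natural to ask whether they could send the estimates instead, and if not always, how often.

Several works bear on this question. Yuan, Zaheer and Reddi \cite{YZR} observed that averaging primal states destroys sparsity in federated learning, and proposed to average dual states in every communication round. Grishchenko et al.\ \cite{GIMA} used identification to shorten messages, with a coordinator and exact local gradients. Finite identification for a deterministic decentralized splitting method is proved in \cite{CKS}. We know of no work that determines which agents identify the active set under primal messages, or how many dual messages identification requires.

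We study DDA with a schedule of \emph{dual rounds}, in which the update of \cite{ZCL} is performed. In the remaining \emph{primal rounds}, an agent averages the estimates it receives and keeps its own projection residual. Keeping the residual is the idea of Dykstra's algorithm \cite{BD}, which was used on networks in \cite{Pang}. Primal disagreement is also fed into a dual variable in \cite{SS}. Our contributions are the following.
\begin{itemize}
\item[(a)] Without dual rounds, and for a symmetric mean weight matrix, the agents divide the Lagrange multiplier among themselves so as to minimize an electrical energy. The associated obstacle problem determines who identifies which constraint (Theorem \ref{thm:obstacle}). A single agent can prevent all but two agents from identifying.
\item[(b)] All agents identify the optimal face almost surely with $O(\log n\log\log n)$ dual rounds among the first $n$ iterations, and with $O(\log n)$ on a fixed network. Under pairwise gossip and on fixed networks respectively, these orders are optimal as soon as one agent's objective decreases in a feasible direction orthogonal to the face. We give a necessary and sufficient condition for a schedule to succeed on all problems (Theorems \ref{thm:blocks} and \ref{thm:count}).
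\item[(c)] The two central limit theorems of \cite{ZCL} hold for every schedule, whether or not identification occurs (Theorem \ref{thm:clt}). We need only second moments and a step-size exponent in $(1/2,1)$, whereas \cite{ZCL} uses higher moments and an exponent in $(2/3,1)$. Without dual rounds, the constraint sets may be private.
\end{itemize}
The lower bounds concern this algorithm with a schedule fixed in advance. They are not claims about all distributed methods.

Section 2 states the problem and the algorithm. Section 3 treats convergence and identification, Section 4 the limit distributions, and Section 5 an example. The lemmas are proved in the Appendix.

\textbf{Notations and basic definitions}: Vectors $x_1,\dots,x_m\in\R^d$ held by the agents are stacked as the rows of a matrix $x\in\R^{m\times d}$, and $\bar x$ is their arithmetic mean. Norms and inner products are Euclidean or Frobenius, except for the spectral norm $\|\cdot\|_2$. The vector $\one_S$ is the indicator of $S\subset\{1,\dots,m\}$, $\one$ is the vector of ones, and $J=I-\one\one^T/m$. A dagger denotes the Moore--Penrose inverse. For a closed convex set $\X$ we write $P_\X$ for the projection, $\N_\X(x)$ for the normal cone and $\ri\X$ for the relative interior. The letters $c,C$ denote positive deterministic constants that may change from line to line and do not depend on the schedule. Constants in almost sure (a.s.) $O(\cdot)$ statements may be random. We set $0^0=1$.

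\section{Distributed optimization problem and dual averaging with primal rounds}
We consider $m\ge2$ agents and the problem
\begin{equation}\label{problem}
\min\ f(x)=\sum_{j=1}^m f_j(x)\quad\text{s.t.}\quad x\in\X=\bigcap_{j=1}^m\X_j,
\end{equation}
where $f_j(x)=\E[F_j(x;\xi_j)]$ and each $\X_j\subset\R^d$ is a polyhedron. A \emph{schedule} is a deterministic set $\K$ of positive integers. Our main case is that of \emph{common constraints}, $\X_j=\X$ for all $j$, as in \cite{ZCL}. If the sets $\X_j$ differ, we always take $\K=\emptyset$.

\begin{algorithm}[H]
\caption{Distributed dual averaging with schedule $\K$}\label{alg}
\textbf{Initialization:} Agent $j$ picks a deterministic $z_{j,1}\in\R^d$.\\
\textbf{General step:} For $k=1,2,\dots$, given a weight matrix $A_k$ and a step-size $\al_k$, agent $j$ computes $x_{j,k}=P_{\X_j}(z_{j,k})$ and $G_{j,k}=\nabla F_j(x_{j,k};\xi_{j,k})$, and performs one of two updates.
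\begin{itemize}
\item[1.] \textbf{Dual round} ($k\in\K$): send $z_{j,k}$ and set
\[z_{j,k+1}=\sum_{i}[A_k]_{ji}z_{i,k}-\al_kG_{j,k}.\]
\item[2.] \textbf{Primal round} ($k\notin\K$): send $x_{j,k}$ and set
\[z_{j,k+1}=z_{j,k}+\sum_{i}[A_k]_{ji}(x_{i,k}-x_{j,k})-\al_kG_{j,k}.\]
\end{itemize}
\end{algorithm}

When all rounds are dual, this is the algorithm of \cite{ZCL} with the Euclidean regularizer, up to a shift of the index of $z$. Let $\nu_{j,k}=z_{j,k}-x_{j,k}\in\N_{\X_j}(x_{j,k})$ be the projection residual. Put $W_k=A_k$ for $k\in\K$ and $W_k=I$ otherwise. For row stochastic $A_k$ both updates take the form
\begin{equation}\label{rec}
z_{k+1}=A_kx_k+W_k\nu_k-\al_kG_k.
\end{equation}
Let $\F_k=\sigma\{A_l,\xi_{j,l}:l<k,\ 1\le j\le m\}$ and $\E_k=\E[\,\cdot\,|\F_k]$. The variables $z_k,x_k,\nu_k$ are $\F_k$-measurable.

\section{Almost sure convergence and active set identification}
We first show that convergence does not depend on the schedule. We then study identification, first without dual rounds and then with few of them.

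\subsection{Almost sure convergence}
The following four assumptions are in force in all our results.

\begin{ass}[\textbf{objective function}]\label{a:f}
Each $F_j(\cdot;\xi_j)$ is convex and continuously differentiable on a neighborhood of $\X_j$. On $\X_j$ we have $\|\nabla F_j(x;\xi_j)\|\le L_j(\xi_j)$ with $\E[L_j(\xi_j)^2]<\infty$, and $\nabla f_j=\E[\nabla F_j(\cdot;\xi_j)]$ is Lipschitz continuous.
\end{ass}

\begin{ass}[\textbf{weight matrices and samples}]\label{a:A}
The matrices $A_k$ are i.i.d., nonnegative and doubly stochastic, and $\rho:=\|\E[A_k^TJA_k]\|_2<1$. Each $\xi_{j,k}$ has the law of $\xi_j$. All the $A_k$ and $\xi_{j,k}$ are mutually independent.
\end{ass}

\begin{ass}[\textbf{step-size}]\label{a:step}
$\al_k=ak^{-\al}$ with $a>0$ and $\al\in(1/2,1)$.
\end{ass}

\begin{ass}[\textbf{optimal solution}]\label{a:sol}
There is $x^*\in\X$ with $-\nabla f(x^*)\in\ri\N$, where $\N=\N_\X(x^*)$. For $x\in\X$ near $x^*$,
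\[\nabla f(x)=\nabla f(x^*)+\nabla^2f(x^*)(x-x^*)+O(\|x-x^*\|^2),\]
and the symmetric matrix $\nabla^2f(x^*)$ is positive definite on $\Y=\N^\perp$.
\end{ass}

Assumption \ref{a:sol} collects the nondegeneracy and second-order conditions of \cite{DR,ZCL}. The subspace $\Y$ is parallel to the smallest face of $\X$ containing $x^*$, which we call the optimal face. Translating $x$ and $z$ together leaves the algorithm unchanged, so \emph{in the lemmas, the proofs and the following definitions we take $x^*=0$}.

Let $\N_j=\N_{\X_j}(x^*)$, and let $\T_j,\T$ be the polar cones of $\N_j,\N$, that is, the tangent cones at $x^*$. Let $g$ be the matrix with rows $g_j=\nabla f_j(x^*)$, and let $P$ be the orthogonal projector onto $\Y$. Put
\[
\bar A=\E[A_k],\qquad t_k=\sum_{l<k}\al_l,\qquad y_k=P_\X(\bar x_k),\qquad \Delta_k=P\bar x_k,\qquad e_k=x_k-\one\Delta_k^T .
\]
Thus $e_k$ is the component of $x_k$ orthogonal to $\{\one y^T:y\in\Y\}$. It contains both the disagreement $Je_k=Jx_k$ and the displacement from the optimal face. The matrices $A_k$ and $W_k$ commute with $J$ and have spectral norm one. For any $\F_k$-measurable $x$,
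\begin{equation}\label{gap}
\E_k\|A_kx\|^2\le\|x\|^2-(1-\rho)\|Jx\|^2 .
\end{equation}

\begin{lem}\label{lem:geom}
\begin{itemize}
\item[\rm(i)] $\N=\sum_j\N_j$, and hence $\N_j\perp\Y$ and $e_{j,k}\in\T_j$. There is $\epsilon_0\in(0,1]$ such that $\|x_k\|\le\epsilon_0$ implies $\Delta_k\in\X$, $\nu_{j,k}\in\N_j$ and $\ip{\nu_{j,k}}{x_{j,k}}=0$ for all $j$.
\item[\rm(ii)] $\|x_k-\one y_k^T\|\le C\|Jx_k\|$.
\item[\rm(iii)] For $y\in\X$ we have $\ip{\nabla f(0)}{y}\ge c\|y-Py\|$ and $f(y)-f(0)\ge c\min\{1,\|y\|^2\}$.
\end{itemize}
\end{lem}

The analysis in \cite{ZCL} rests on consensus of the dual variables. This fails here, since they may drift apart at the rate $t_k$. In place of the Fenchel coupling of the average dual variable used there, we take the sum of the individual couplings,
\[
R_k=\ip{z_k}{x_k}-\tfrac12\|x_k\|^2=\tfrac12\|x_k\|^2+\ip{\nu_k}{x_k}\ \ge\ \tfrac12\|x_k\|^2 .
\]
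By Lemma \ref{lem:geom}(i), $R_k=\frac12\|x_k\|^2$ when $\|x_k\|\le\epsilon_0$. The schedule does not appear in the next two inequalities.

\begin{lem}\label{lem:path}
On every sample path,
\begin{equation}\label{pathR}
R_{k+1}\le R_k-\tfrac12\|x_k\|^2+\tfrac12\|A_kx_k-\al_kG_k\|^2 .
\end{equation}
If $\|x_k\|\le\epsilon_0$ and $\|x_{k+1}\|\le\epsilon_0$, then also
\begin{equation}\label{pathe}
\|e_{k+1}\|\le\|A_ke_k-\al_kG_k\| .
\end{equation}
\end{lem}
Lemmas \ref{lem:geom} and \ref{lem:path} are proved in Appendices \ref{app:geom} and \ref{app:path}.

\begin{thm}\label{thm:conv}
For every schedule, a.s.\ $x_{j,k}\to x^*$ for all $j$, $\sum_k\|Jx_k\|^2<\infty$, and
\begin{equation}\label{sumG}
\sum_{l<k}\al_lG_l=t_kg+O(\sqrt{t_k}),\qquad \bar z_k=-t_k\bar g+O(\sqrt{t_k}).
\end{equation}
\end{thm}
\begin{proof}
The rows of $\E_kG_k$ are the bounded vectors $\nabla f_j(x_{j,k})$, and $\|\bar Ax_k-x_k\|\le2\|Jx_k\|$. By convexity and Lemma \ref{lem:geom}(ii),
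\[
\E_k\ip{A_kx_k}{G_k}\ge\sum_j\big(f_j(x_{j,k})-f_j(0)\big)-C\|Jx_k\|\ge f(y_k)-f(0)-C\|Jx_k\| .
\]
Insert this and \eqref{gap} into \eqref{pathR}, and absorb $C\al_k\|Jx_k\|$ by Young's inequality. Lemma \ref{lem:geom}(ii) and (iii) give $\min\{1,\|x_k\|^2\}\le C(f(y_k)-f(0)+\|Jx_k\|^2)$. Hence
\begin{equation}\label{lyap}
\E_kR_{k+1}\le R_k-c\|Jx_k\|^2-c\al_k\min\{1,\|x_k\|^2\}+C\al_k^2 .
\end{equation}
By Lemma \ref{lem:RS} in Appendix \ref{app:SA}, a.s.\ $R_k$ converges and both subtracted terms are summable. Since $\sum_k\al_k=\infty$, a subsequence of $x_k$ tends to $0$. Along it, $R_k=\frac12\|x_k\|^2$ eventually. Therefore $R_k\to0$, $x_k\to0$ and $\sum_k\al_k\|x_k\|^2<\infty$.

The series $\sum_k\al_k(G_k-\E_kG_k)$ is an $L^2$-bounded martingale and converges a.s. Also $\|\E_lG_l-g\|\le C\|x_l\|$, and $\sum_{l<k}\al_l\|x_l\|=O(\sqrt{t_k})$ by the Cauchy--Schwarz inequality. This proves the first relation in \eqref{sumG}. The second follows because \eqref{rec} gives $\bar z_{k+1}=\bar z_k-\al_k\bar G_k$.
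\end{proof}

To study identification we need to know that $e_k$ is of order $\al_k$ on average along almost every path, with a deterministic constant.

\begin{lem}\label{lem:avg}
\begin{itemize}
\item[\rm(i)] There is $\epsilon_1\in(0,\epsilon_0]$ such that $\E_k\ip{A_ke_k}{G_k}\ge c\|e_k\|-C\|Jx_k\|$ whenever $\|x_k\|\le\epsilon_1$.
\item[\rm(ii)] There are deterministic $C_0,\beta>0$, independent of $\K$, such that a.s., for all $r\in(1,4]$,
\begin{align}
\limsup_{n\to\infty}\frac1{t_n}\sum_{k<n}\big(\|e_k\|+\al_k\|G_k\|\big)&\le C_0,\label{avg}\\
\limsup_{n\to\infty}\frac1{t_n}\sum_{n\le k\le rn}\big(\|Jx_k\|+\al_k\|G_k\|\big)&\le C_0(r-1)^\beta.\label{window}
\end{align}
\end{itemize}
\end{lem}
See Appendix \ref{app:avg} for the proof.

\subsection{Identification without dual rounds}
In this subsection we assume that $\bar A$ is symmetric, as it is for pairwise gossip. Since $\|\bar AJ\|_2\le\sqrt\rho<1$, the Laplacian $\Lap=I-\bar A$ is positive semidefinite with kernel $\R\one$. Consider the following \emph{obstacle problem} for $u,\lambda\in\R^{m\times d}$:
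\begin{equation}\label{OP}
\lambda=-g-\Lap u,\qquad u_j\in\T_j,\quad\lambda_j\in\N_j,\quad\ip{\lambda_j}{u_j}=0\quad(1\le j\le m).
\end{equation}

\begin{thm}\label{thm:obstacle}
Suppose that $\K$ is finite and $\bar A$ is symmetric.
\begin{itemize}
\item[\rm(i)] Problem \eqref{OP} is solvable. In every solution, $\lambda$ is the unique minimizer $\lambda^*$ of
\begin{equation}\label{energy}
\min\ \tfrac12\ip{\lambda+g}{\Lap^\dagger(\lambda+g)}\quad\text{s.t.}\quad\lambda_j\in\N_j\ \ (1\le j\le m),\quad\sum_j\lambda_j=-\nabla f(x^*).
\end{equation}
\item[\rm(ii)] Almost surely, $z_k/t_k\to\lambda^*$, and $\ip{\lambda_j^*}{x_{j,k}-x^*}=0$ for all $j$ and all large $k$.
\item[\rm(iii)] If $b\in\N_j$ and $\ip{b}{u_j}<0$ for every solution of \eqref{OP}, then a.s.\ $\ip{b}{x_{j,k}-x^*}<0$ for infinitely many $k$.
\end{itemize}
\end{thm}
\begin{proof}
(i) Problem \eqref{energy} is feasible by Lemma \ref{lem:geom}(i). For feasible $\lambda$ the columns of $\lambda+g$ lie in $\one^\perp$, where $\Lap^\dagger$ is positive definite, so there is a unique minimizer. The constraints are polyhedral. Hence a feasible $\lambda$ is optimal if and only if, for some $v\in\R^d$, each row $u_j$ of $u=-\Lap^\dagger(\lambda+g)+\one v^T$ lies in the normal cone to $\N_j$ at $\lambda_j$. This cone is $\T_j\cap\lambda_j^\perp$, so feasibility and optimality together are equivalent to \eqref{OP}.

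(ii) For large $k$, the recursion \eqref{rec} reads
\[z_{k+1}=z_k-\Lap e_k+(A_k-\bar A)Jx_k-\al_kG_k .\]
The terms $(A_k-\bar A)Jx_k$ are martingale differences. Their conditional variances are a.s.\ summable by Theorem \ref{thm:conv}, so their series converges a.s. With $U_k=\sum_{l<k}e_l$, we obtain from \eqref{sumG} and $x_k\to0$ that
\begin{equation}\label{balance}
\nu_k=-\Lap U_k-t_kg+O(\sqrt{t_k}).
\end{equation}
Fix a solution $(u^*,\lambda^*)$ of \eqref{OP}. Put $Q_k=U_k-t_ku^*$ and $\delta_k=Q_{k+1}-Q_k=e_k-\al_ku^*$. Then \eqref{balance} becomes
\[\Lap Q_k=t_k\lambda^*-\nu_k+O(\sqrt{t_k}).\]
For large $k$, Lemma \ref{lem:geom}(i) gives $\ip{e_k}{\nu_k}=0$, $e_{j,k}\in\T_j$ and $\nu_{j,k}\in\N_j$. Therefore
\[
\ip{\delta_k}{t_k\lambda^*-\nu_k}=t_k\ip{e_k}{\lambda^*}+\al_k\ip{u^*}{\nu_k}\le0 .
\]
As $\delta_k$ is bounded, it follows that
\[
\ip{Q_{k+1}}{\Lap Q_{k+1}}-\ip{Q_k}{\Lap Q_k}=2\ip{\delta_k}{\Lap Q_k}+\ip{\delta_k}{\Lap\delta_k}\le O(\sqrt{t_k})\,\|\delta_k\| .
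\]
By \eqref{avg}, $\sum_{k<n}\|\delta_k\|=O(t_n)$. Hence $\|\Lap Q_n\|^2\le2\ip{Q_n}{\Lap Q_n}=O(t_n^{3/2})$, and both $\nu_n/t_n$ and $z_n/t_n$ tend to $\lambda^*$.

The polyhedron $\X_j$ has finitely many normal cones, all closed, and $\nu_{j,k}/t_k\in\N_{\X_j}(x_{j,k})$. So $\lambda_j^*\in\N_{\X_j}(x_{j,k})$ for large $k$, which gives $\ip{\lambda^*_j}{x_{j,k}}\ge0$. The reverse inequality holds because $\lambda_j^*\in\N_j$.

(iii) We always have $\ip{b}{x_{j,k}}\le0$. Take a path on which (ii) and \eqref{balance} hold, and suppose that $\ip{b}{x_{j,k}}=0$ for all large $k$. Then $e_k$ eventually lies in the polyhedral cone
\[
\mathcal{C}=\{u:\ u_i\in\T_i\text{ and }\ip{\lambda_i^*}{u_i}=0\text{ for all }i,\ \ \ip{b}{u_j}=0\}.
\]
The image $\Lap\mathcal{C}$ is a polyhedral cone, hence closed. It therefore contains $\lim_n\Lap U_n/t_n=-g-\lambda^*$. Thus \eqref{OP} has a solution with $\ip{b}{u_j}=0$, a contradiction.
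\end{proof}

For generic data, parts (ii) and (iii) decide every case. To see this, consider common constraints, and suppose that the active ones are $B(x-x^*)\le0$ with $B\in\R^{p\times d}$ of full row rank. Write $\lambda^*=\mu B$ and $\sigma=-uB^T$. Then \eqref{OP} gives
\begin{equation}\label{LCP}
gB^T=\Lap\sigma-\mu BB^T,\qquad\mu_{jl}\ge0,\quad\sigma_{jl}\ge0,\quad\mu_{jl}\sigma_{jl}=0 .
\end{equation}
If some solution has $\mu_{jl}=\sigma_{jl}=0$ for some $(j,l)$, then $(\mu,\sigma)$ has at most $mp-1$ nonzero entries. This confines $gB^T$ to a finite union of proper subspaces of $\R^{m\times p}$. Outside this union, \emph{agent $j$ eventually stays on constraint $l$ if and only if $\mu_{jl}>0$}, almost surely.

The outcome thus depends on the objectives and the network only through $g$ and $\bar A$. It does not depend on the noise, the step-size or the initial point. For box constraints $BB^T=I$, and each column of \eqref{LCP} is the scalar obstacle problem that describes the divisible sandpile \cite{LP}.

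\subsection{Identification with rare dual rounds}
In this subsection the constraints are common, and $\bar A$ need not be symmetric. We study the event
\[
\I=\{x_{j,k}-x^*\in\Y\text{ for all }j\text{ and all large }k\}.
\]
For $r>1$ and $i\ge0$, let $K_i(r)$ be the number of dual rounds in the block $[r^i,r^{i+1})$. Let $K(n)$ be the number of dual rounds in $[1,n]$.

For a nonempty proper set $S$ of agents, put $g_S=\sum_{j\in S}g_j$ and $q_S=\P(\one_S^TA_k=\one_S^T)$. Since $A_k$ is doubly stochastic, $q_S$ is the probability that no link joins $S$ to its complement. On that event $A_k\one_S=\one_S$, so $q_S\le\rho<1$. We use three terms.
\begin{itemize}
\item The set $S$ is \emph{dissenting} if $\ip{g_S}{v}<0$ for some $v\in\T\cap\Y^\perp$. On the orthant, this means that $g_S$ is negative in some coordinate where $x^*$ vanishes.
\item The network is \emph{intermittent} if $q_S>0$ for some $S$. For pairwise gossip with $m\ge3$, this holds for every singleton except the center of a star.
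\item The network is \emph{uniformly contracting} if $\|A_kJ\|_2\le\rho_0$ a.s.\ for a constant $\rho_0<1$. Every fixed matrix satisfying Assumption \ref{a:A} has this property.
\end{itemize}
The exception for the star is harmless. If its center is dissenting with direction $v$, then $m-1\ge2$ leaves remain, and Theorem \ref{thm:blocks}(iii) below applies to any dissenting $S$ with $q_S>0$. When no such $S$ exists, our lower bound is of order $\log n$ only. The optimality of $\log n\log\log n$ stated in the Introduction refers to a dissenting agent that is idle with positive probability.

\begin{thm}\label{thm:blocks}
Suppose that the constraints are common.
\begin{itemize}
\item[\rm(i)] There is $r>1$, independent of $\K$, such that $\sum_i\rho^{K_i(r)}<\infty$ implies $\P(\I)=1$.
\item[\rm(ii)] If the network is uniformly contracting, there is $r>1$, independent of $\K$, such that $\P(\I)=1$ whenever $K_i(r)\ge1$ for all large $i$.
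\item[\rm(iii)] Let $S$ be dissenting with direction $v$, and let
\begin{equation}\label{ratio}
r^{1-\al}>1+\frac{\ip{\nabla f(x^*)}{v}}{|\ip{g_S}{v}|}.
\end{equation}
Then $\sum_iq_S^{K_i(r)}=\infty$ implies $\P(\I)=0$.
\end{itemize}
\end{thm}
\begin{proof}
Given $r$, put $n_i=\lceil r^i\rceil$. The $i$th block consists of the integers $n_i\le k<n_{i+1}$.

(i) By Assumption \ref{a:sol}, there is $\eta>0$ such that every point of $\N$ within distance $3\eta$ of $-\bar g$ lies in $\ri\N$. We claim that $\I$ occurs a.s.\ on the event
\begin{equation}\label{target}
\limsup_k\|Jz_k\|/t_k\le2\eta .
\end{equation}
Indeed, by \eqref{sumG} and Lemma \ref{lem:geom}(i), for large $k$ we then have $\nu_{j,k}\in\ri\N$ and $\ip{\nu_{j,k}}{x_{j,k}}=0$. The functional $\ip{\cdot}{x_{j,k}}$ is nonpositive on $\N$ and vanishes at a relative interior point. It therefore vanishes on $\N$, which means that $x_{j,k}\in\Y$.

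To obtain \eqref{target}, rewrite \eqref{rec} as
\begin{equation}\label{Jz}
Jz_{k+1}=W_kJz_k+(A_k-W_k)Jx_k-\al_kJG_k .
\end{equation}
Summing and using \eqref{avg} gives $\limsup_n\|Jz_n\|/t_n\le2C_0$. Choose $r\in(1,2]$ with $2C_0(r^2-1)^\beta\le\eta$, and put $\Psi_i=W_{n_{i+1}-1}\cdots W_{n_i}J$. For $n_{i+1}\le k<n_{i+2}$, iterating \eqref{Jz} from time $n_i$ yields
\[
\|Jz_k\|\le\|\Psi_i\|_2\|Jz_{n_i}\|+2\sum_{n_i\le l\le r^2n_i}\big(\|Jx_l\|+\al_l\|G_l\|\big).
\]
Since $t_k\ge t_{n_i}$, the bound \eqref{window} gives
\begin{equation}\label{Psi}
\limsup_k\|Jz_k\|/t_k\le2C_0\limsup_i\|\Psi_i\|_2+\eta\quad\text{a.s.}
\end{equation}
The product $\Psi_i$ contains $K_i(r)$ independent weight matrices, so $\E\|\Psi_i\|^2\le m\rho^{K_i(r)}$ by \eqref{gap}. If this is summable, then $\Psi_i\to0$ a.s., and \eqref{target} holds.

(ii) Keep $r$ as in (i), and choose an integer $M\ge1$ with $2C_0\rho_0^M\le\eta$. Each block of ratio $r$ is the union of $M$ blocks of ratio $r^{1/M}$. If $K_i(r^{1/M})\ge1$ for large $i$, then $\|\Psi_i\|_2\le\rho_0^M$ for large $i$, and \eqref{Psi} gives \eqref{target}. So the ratio $r^{1/M}$ has the required property.

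(iii) Put $\kappa_1=\ip{\nabla f(0)}{v}>0$, $\kappa_2=-\ip{g_S}{v}>0$ and $h_k=-z_kv\in\R^m$. On $\I$ we have $x_kv=0$ for large $k$, because $v\perp\Y$. Since $v\in\T$, Lemma \ref{lem:geom}(i) and \eqref{rec} then give, for large $k$,
\[
h_k=-\nu_kv\ge0,\qquad h_{k+1}=W_kh_k+\al_kG_kv .
\]
In particular $\one_S^Th_k\le\one^Th_k=\kappa_1t_k+o(t_k)$ by \eqref{sumG}.

Let $E_i$ be the event that $\one_S^TW_k=\one_S^T$ for all $k$ in the $i$th block. On $\I\cap E_i$, for large $i$, the relation \eqref{sumG} gives
\[
0\le\one_S^Th_{n_{i+1}}\le\kappa_1t_{n_i}-\kappa_2(t_{n_{i+1}}-t_{n_i})+o(t_{n_i}).
\]
As $t_{n_{i+1}}/t_{n_i}\to r^{1-\al}$, the right-hand side is eventually negative by \eqref{ratio}. Thus a.s.\ on $\I$ only finitely many $E_i$ occur. But the $E_i$ are independent with $\P(E_i)=q_S^{K_i(r)}$. By the second Borel--Cantelli lemma, infinitely many of them occur a.s.
\end{proof}

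In words, the residuals of a dissenting set form a reserve of order $t_k$ that holds its members on the face. Their own gradients use up this reserve within one block, unless a dual round refills it.

The ratios in Theorem \ref{thm:blocks} depend on the problem. For a given network and step-size, call a schedule \emph{universal} if $\P(\I)=1$ for every initial point and every problem with common constraints that satisfies Assumptions \ref{a:f} and \ref{a:sol}.

\begin{thm}\label{thm:count}
Suppose that the constraints are common.
\begin{itemize}
\item[\rm(i)] Every problem admits a schedule with $\P(\I)=1$ and $K(n)=O(\log n\log\log n)$. On a uniformly contracting network it admits one with $K(n)=O(\log n)$.
\item[\rm(ii)] Let $S$ be dissenting, let $r$ satisfy \eqref{ratio}, and suppose that $\P(\I)>0$. Then $\liminf_nK(n)/\log n\ge1/\log r$. If $q_S>0$, then moreover
\begin{equation}\label{lower}
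\liminf_{n\to\infty}\frac{K(n)}{\log n\log\log n}\ge\frac1{\log r\,\log(1/q_S)} .
\end{equation}
\item[\rm(iii)] On an intermittent network, $\K$ is universal if and only if
\begin{equation}\label{univ}
\sum_i\exp(-K_i(r))<\infty\quad\text{for every }r>1 .
\end{equation}
\item[\rm(iv)] On a uniformly contracting network, $\K$ is universal if and only if it is an infinite set $\{k_1<k_2<\cdots\}$ with $k_{i+1}/k_i\to1$.
\end{itemize}
\end{thm}
\begin{proof}
(i) Take $r$ from Theorem \ref{thm:blocks}(i) and $M>0$ with $\rho^M\le\exp(-2)$. Place $\lceil M\log i\rceil$ dual rounds in the $i$th block for all large $i$, so that $\rho^{K_i(r)}\le i^{-2}$. For the second claim, take $r$ from Theorem \ref{thm:blocks}(ii) and place one dual round in each nonempty block.

(ii) By Theorem \ref{thm:blocks}(iii), $Z=\sum_iq_S^{K_i(r)}$ is finite. Hence $K_i(r)\ge1$ for large $i$, which proves the first bound. Let $q_S>0$ and $\ell=\lfloor\log n/\log r\rfloor$. The inequality of arithmetic and geometric means gives
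\[Z\ge\sum_{i<\ell}q_S^{K_i(r)}\ge\ell\,q_S^{K(n)/\ell}.\]
Thus $K(n)\log(1/q_S)\ge\ell\log(\ell/Z)$, and \eqref{lower} follows.

(iii) We first show that the statement ``$\sum_i\theta^{K_i(r)}<\infty$ for every $r>1$'' does not depend on $\theta\in(0,1)$. Given $\theta_1,\theta_2\in(0,1)$, choose an integer $M$ with $\theta_2^M\le\theta_1$. Since $K_i(r)=\sum_{l=0}^{M-1}K_{Mi+l}(r^{1/M})$ is at least $M$ times its smallest summand,
\[
\theta_2^{K_i(r)}\le\sum_{l=0}^{M-1}\theta_1^{K_{Mi+l}(r^{1/M})}.
\]
So the statement for $\theta_1$ implies the statement for $\theta_2$. Sufficiency of \eqref{univ} now follows from Theorem \ref{thm:blocks}(i).

For necessity, fix $S$ with $q_S>0$ and any $r>1$. Take $\X=[0,1]$ and $F_j(x)=g_jx$, with $\sum_jg_j=1$ and $g_S$ so negative that \eqref{ratio} holds for $v=1$. This problem satisfies our assumptions with $x^*=0$ and $\Y=\{0\}$. If $\K$ is universal, Theorem \ref{thm:blocks}(iii) gives $\sum_iq_S^{K_i(r)}<\infty$. As $r$ was arbitrary, \eqref{univ} follows.

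(iv) The stated condition holds if and only if, for every $r>1$, we have $K_i(r)\ge1$ for all large $i$. It is sufficient by Theorem \ref{thm:blocks}(ii). If $K_i(r)=0$ infinitely often for some $r$, then $\sum_iq_S^{K_i(r)}=\infty$ for $S=\{1\}$, and the problem constructed in (iii) has $\P(\I)=0$.
\end{proof}

Criterion \eqref{univ} involves neither the network nor the step-size, and the proof shows that it is sufficient on every network. It holds if the dual rounds are evenly spaced in each $[2^i,2^{i+1})$ and their number there, divided by $\log i$, tends to infinity. Thus any order above $\log n\log\log n$ suffices without knowledge of the problem.

For the effect on communication, let $\X\subset\R^d_+$ and let $x^*$ have $s$ nonzero entries. On $\I$, every primal message eventually has the support of $x^*$. With the schedule of Theorem \ref{thm:count}(i), the number of nonzero entries that an agent sends over a link in $n$ iterations is a.s.\ at most $sn+O(d\log n\log\log n)$. DDA on the orthant sends $d$ nonzero entries in every late message.

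\section{Asymptotic normality and asymptotic efficiency}
In \cite{DR,ZCL} the limit distributions are derived from identification. For centralized projected stochastic gradients, Davis, Drusvyatskiy and Jiang \cite{DDJ} showed that staying close to the active manifold is enough. We follow the latter idea, using Lemmas \ref{lem:path} and \ref{lem:avg}. Put
\[
H=\frac1mP\nabla^2f(x^*)P,\qquad\bar\Sigma=\frac1{m^2}\sum_{j=1}^m\Cov\big(\nabla F_j(x^*;\xi_j)\big).
\]

\begin{thm}\label{thm:clt}
For every schedule and every agent $j$,
\[
\frac{x_{j,k}-x^*}{\sqrt{\al_k}}\xrightarrow{d}N\Big(0,\int_0^\infty e^{-Ht}P\bar\Sigma Pe^{-Ht}\,dt\Big),\qquad
\frac1{\sqrt n}\sum_{k=1}^n(x_{j,k}-x^*)\xrightarrow{d}N\big(0,H^\dagger\bar\Sigma H^\dagger\big).
\]
\end{thm}
\begin{proof}
Let $s_k=P(\bar G_k-\E_k\bar G_k)$, and define a linear recursion in $\Y$ by
\[\Lambda_1=0,\qquad\Lambda_{k+1}=\Lambda_k-\al_k(H\Lambda_k+s_k).\]
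We have $\|s_k\|\le C+\sum_jL_j(\xi_{j,k})$. By Theorem \ref{thm:conv} and dominated convergence, $\E_k[s_ks_k^T]\to P\bar\Sigma P$ a.s. Lemma \ref{lem:lin} in Appendix \ref{app:SA} shows that $\Lambda_k$ has the two stated limits. Since $x_{j,k}-\Lambda_k=e_{j,k}+(\Delta_k-\Lambda_k)$, it remains to show that these two terms are negligible.

Fix a small $\epsilon\in(0,\epsilon_1]$ and an integer $n_0$. For $k\ge n_0$, let $\chi_k$ be the indicator of the event that $\|x_l\|\le\epsilon$ for $n_0\le l\le k$. By Theorem \ref{thm:conv},
\begin{equation}\label{loc}
\P(\chi_k=1\text{ for all }k\ge n_0)\to1\quad\text{as }n_0\to\infty .
\end{equation}
If $\chi_{k+1}=1$, then $\Delta_l=P\bar z_l$ for $l=k,k+1$ by Lemma \ref{lem:geom}(i). Hence
\[
\Delta_{k+1}=\Delta_k-\al_k(H\Delta_k+s_k+\zeta_k),\qquad\zeta_k=\frac1mP\sum_j\nabla f_j(x_{j,k})-H\Delta_k .
\]
Replacing each $x_{j,k}$ by $\Delta_k\in\X$ changes $\zeta_k$ by at most $C\|e_k\|$. Assumption \ref{a:sol} and $P\nabla f(0)=0$ then give $\|\zeta_k\|\le C(\|e_k\|+\|x_k\|^2)$.

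Define
\[
v_k=\E[\chi_k\|x_k\|^2],\quad a_k=\E[\chi_k\|e_k\|^2],\quad b_k=\E[\chi_k\|e_k\|],\quad d_k=\E[\chi_k\|\Delta_k-\Lambda_k\|].
\]
Note that $\chi_{k+1}\le\chi_k$ and that $\chi_k$ is $\F_k$-measurable. For large $k$, with constants independent of $\epsilon$ and $n_0$,
\begin{align}
v_{k+1}&\le(1-c\al_k)v_k+C\al_k^2,\label{r1}\\
a_{k+1}&\le a_k-c\al_kb_k+C\al_k^2,\label{r2}\\
d_{k+1}&\le(1-c\al_k)d_k+C\al_k(b_k+v_k).\label{r3}
\end{align}
Inequality \eqref{r1} follows from \eqref{lyap}. For \eqref{r2}, square \eqref{pathe}, apply \eqref{gap} and Lemma \ref{lem:avg}(i), and absorb $C\al_k\|Jx_k\|$ by Young's inequality. Inequality \eqref{r3} holds because $H$ is positive definite on $\Y$.

We apply Lemma \ref{lem:chung} three times. First, \eqref{r1} gives $v_k=O(\al_k)$. Second, since $b_k\ge a_k/\epsilon$, \eqref{r2} gives $\limsup_ka_k/\al_k\le C\epsilon/c$. Third, add $M=2C/c$ times \eqref{r2} to \eqref{r3} and use $b_k\ge a_k$. This yields
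\[
d_{k+1}+Ma_{k+1}\le(1-c\al_k/2)(d_k+Ma_k)+O(\al_k^2),
\]
so $d_k=O(\al_k)$.

Let $n_0\to\infty$ using \eqref{loc}, and then let $\epsilon\to0$. Markov's inequality shows that $e_k/\sqrt{\al_k}$ and $(\Delta_k-\Lambda_k)/\sqrt{\al_k}$ tend to $0$ in probability, which proves the first limit. Finally, $t_n=o(\sqrt n)$. So \eqref{avg}, \eqref{loc} and $d_k=O(\al_k)$ imply that $n^{-1/2}\sum_{k\le n}(\|e_k\|+\|\Delta_k-\Lambda_k\|)\to0$ in probability. This proves the second limit.
\end{proof}

These are the covariances of \cite[Theorems 3 and 4]{ZCL}. Replacing almost all dual rounds by primal rounds therefore costs nothing in first-order accuracy. With $\K=\emptyset$, the theorem also covers private polyhedral constraints.

\section{An example}
We give an example that can be solved by hand. Let $m=2p+3$ with $p\ge1$, and place the agents $j=-p-1,\dots,p+1$ on a cycle. At each step a uniformly chosen edge averages its two endpoints, so
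\[(\Lap\sigma)_j=\frac1{2m}(2\sigma_j-\sigma_{j-1}-\sigma_{j+1}).\]
Let $\X=[0,1]^2$ and $F_j(x;\xi_j)=\frac12\|x-\xi_j\|^2$, where $\xi_j$ is square integrable with mean $(\frac12,-\gamma_j)$. Take $\gamma_0=-(2p+1)$ and $\gamma_j=1$ for $j\ne0$. Then $\sum_j\gamma_j=1$, $x^*=(\frac12,0)$ and $g_j=(0,\gamma_j)$. Every agent except agent $0$ has $x^*$ as its own nondegenerate minimizer, and would identify the active constraint $x^{(2)}\ge0$ if it ran dual averaging alone.

Problem \eqref{LCP} reads $\mu=\gamma+\Lap\sigma$ with $\mu,\sigma\ge0$ and $\mu_j\sigma_j=0$. Substitution shows that it is solved by
\[
\sigma_j=m(p+1-|j|)^2,\qquad\mu_j=\begin{cases}0,&|j|\le p,\\ 1/2,&|j|=p+1.\end{cases}
\]
The solution is unique, because $\mu$ determines $\sigma$ up to a constant and forces $\sigma_{p+1}=0$. By Theorem \ref{thm:obstacle}, without dual rounds only the two agents farthest from agent $0$ identify the constraint. Each of the other $m-2$ agents is off it infinitely often. All $m$ agents are nevertheless asymptotically efficient by Theorem \ref{thm:clt}.

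The set $S=\{0\}$ is dissenting with $v=(0,1)$, and $q_S=1-2/m$. Condition \eqref{ratio} reads $r^{1-\al}>1+1/(m-2)$. By \eqref{lower} and $\log(1+t)\le t$, every schedule with $\P(\I)>0$ satisfies
\[
\liminf_{n\to\infty}\frac{K(n)}{\log n\log\log n}\ge\frac{(1-\al)(m-2)^2}{2}.
\]
By Theorem \ref{thm:count}(i), some schedule of this order in $n$ achieves $\P(\I)=1$.

\appendix
\section*{Appendix}
\section{Proof of Lemma \ref{lem:geom}}\label{app:geom}
\begin{proof}
(i) The normal cone of a polyhedron is generated by the normals of the active constraints. This gives $\N=\sum_j\N_j$, so $\N_j\perp\Y$ and $\Y\subset\T_j$. As $x_{j,k}\in\T_j$, we get $e_{j,k}\in\T_j$. Choose $\epsilon_0\le1$ so that each $\X_j$ coincides with $\T_j$ in the ball of radius $2\epsilon_0$. For $x\in\X_j$ with $\|x\|\le\epsilon_0$ we then have $\N_{\X_j}(x)=\N_j\cap x^\perp$. Moreover, every point of $\Y$ of norm at most $\epsilon_0$ lies in $\X$.

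(ii) Hoffman's bound \cite{Hof} states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence $\|\bar x_k-y_k\|\le C\max_j\operatorname{dist}(\bar x_k,\X_j)\le C\|Jx_k\|$, and the claim follows.

(iii) The span of $\N$ is $\Y^\perp$, so $-\nabla f(0)+cw\in\N$ for some $c>0$ and all unit vectors $w\in\Y^\perp$. Pairing with $y\in\T$, for $w$ parallel to $y-Py$, gives the first inequality. For small $y\in\X$, Assumption \ref{a:sol} then gives
\[
f(y)-f(0)\ge c\|y-Py\|+c\|Py\|^2-C\|y\|\,\|y-Py\|-C\|y\|^3\ge c'\|y\|^2
\]
with $c'>0$. By convexity, $f$ is nondecreasing along feasible rays from $0$. This gives the second inequality on all of $\X$.
\end{proof}

\section{Proof of Lemma \ref{lem:path}}\label{app:path}
\begin{proof}
If $[W_k]_{ji}>0$, then $i=j$ or the constraints are common. In both cases $x_{j,k+1}\in\X_i$, so $\ip{\nu_{i,k}}{x_{j,k+1}}\le\ip{\nu_{i,k}}{x_{i,k}}$. The columns of $W_k$ sum to one, and therefore
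\begin{equation}\label{key}
\ip{W_k\nu_k}{x_{k+1}}\le\ip{\nu_k}{x_k}=R_k-\tfrac12\|x_k\|^2 .
\end{equation}
By \eqref{rec},
\[
R_{k+1}=\ip{W_k\nu_k}{x_{k+1}}+\ip{A_kx_k-\al_kG_k}{x_{k+1}}-\tfrac12\|x_{k+1}\|^2 .
\]
The last two terms sum to at most $\frac12\|A_kx_k-\al_kG_k\|^2$, which proves \eqref{pathR}.

Now let $\|x_k\|,\|x_{k+1}\|\le\epsilon_0$. By Lemma \ref{lem:geom}(i), the rows of $\nu_{k+1}$ and $W_k\nu_k$ are orthogonal to $\Y$. Together with \eqref{key}, this gives $\ip{\nu_{k+1}}{e_{k+1}}=0$ and $\ip{W_k\nu_k}{e_{k+1}}\le0$. Also $A_kx_k-A_ke_k=\one\Delta_k^T$ is orthogonal to $e_{k+1}$. Hence
\[
\|e_{k+1}\|^2=\ip{x_{k+1}}{e_{k+1}}=\ip{z_{k+1}}{e_{k+1}}\le\ip{A_ke_k-\al_kG_k}{e_{k+1}},
\]
and \eqref{pathe} follows.
\end{proof}

\section{Proof of Lemma \ref{lem:avg}}\label{app:avg}
\begin{proof}
(i) Put $y_k'=y_k-Py_k$. By Lemma \ref{lem:geom}(ii), both $e_k$ and $\bar Ae_k$ are within $C\|Jx_k\|$ of $\one(y_k')^T$. Using Lemma \ref{lem:geom}(iii), $\nabla f(0)\perp\Y$ and the Lipschitz continuity of $\nabla f_j$, we get
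\[
\E_k\ip{A_ke_k}{G_k}\ge\Big\langle y_k',\sum_j\nabla f_j(x_{j,k})\Big\rangle-C\|Jx_k\|\ge(c-C\|x_k\|)\|y_k'\|-C\|Jx_k\| .
\]
Take $\epsilon_1$ small and use $\sqrt m\,\|y_k'\|\ge\|e_k\|-C\|Jx_k\|$.

(ii) Fix $\gamma\in(1,1/\al)$, so that $\gamma<2$. Let $w_k=e_k/\al_k$ if $\|x_k\|\le\epsilon_1$, and $w_k=0$ otherwise. Then $\|w_k\|\le Ck^\al$. Define
\begin{gather*}
Y_k=\|w_k\|+\|Jw_k\|^\gamma,\qquad M_n=n+\sum_{k\le n}Y_k,\\
D_k=\|w_k\|^2-\|A_kw_k\|^2,\qquad\phi_k=D_k^{\gamma/2}+2\ip{A_kw_k}{G_k}.
\end{gather*}
We bound $\sum_{k\le n}\phi_k$ from below and from above, and conclude that $M_n/n$ is eventually bounded by a constant.

\emph{Lower bound.} We have $0\le D_k\le\|Jw_k\|^2$, and $\E_kD_k\ge(1-\rho)\|Jw_k\|^2$ by \eqref{gap}. When $Jw_k\neq0$, the first relation gives $D_k^{\gamma/2}\ge D_k\|Jw_k\|^{\gamma-2}$. Hence $\E_kD_k^{\gamma/2}\ge(1-\rho)\|Jw_k\|^\gamma$. By part (i) and $\gamma>1$,
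\[
\E_k\phi_k\ge cY_k-C,\qquad\E_k\phi_k^2\le CY_k^2 .
\]
The variable $M_k$ is $\F_k$-measurable, and $Y_k\le Ck^{\al\gamma}\le CM_k^{\al\gamma}$. Since $\al\gamma<1$,
\[
\sum_k\frac{\E_k\phi_k^2}{M_k^2}\le C\sum_k\frac{M_k-M_{k-1}}{M_k^{2-\al\gamma}}<\infty .
\]
So the martingale $\sum_k(\phi_k-\E_k\phi_k)/M_k$ converges a.s. Kronecker's lemma gives
\begin{equation}\label{low}
\sum_{k\le n}\phi_k\ge cM_n-Cn-o(M_n)\quad\text{a.s.}
\end{equation}

\emph{Upper bound.} By Theorem \ref{thm:conv}, a.s.\ $\|x_k\|\le\epsilon_1$ for all large $k$. For such $k$, square \eqref{pathe}, divide by $\al_k^2$ and use $D_k^{\gamma/2}\le1+D_k$. We obtain
\[
\phi_k\le\|w_k\|^2-(\al_{k+1}/\al_k)^2\|w_{k+1}\|^2+1+\|G_k\|^2 .
\]
Here $1-(\al_k/\al_{k-1})^2\le2/k$, and $\|w_k\|^2/k\le Ck^{\al-1}Y_k$. The strong law of large numbers for $\sum_jL_j(\xi_{j,k})^2$ gives $\limsup_nn^{-1}\sum_{k\le n}\|G_k\|^2\le C$. Summation therefore yields
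\begin{equation}\label{up}
\sum_{k\le n}\phi_k\le Cn+o(M_n)\quad\text{a.s.}
\end{equation}

By \eqref{low} and \eqref{up}, $\limsup_nM_n/n\le C$ a.s. Consequently
\[
\limsup_n\frac1n\sum_{k\le n}\Big[\frac{\|e_k\|}{\al_k}+\|G_k\|+\Big(\frac{\|Jx_k\|}{\al_k}+\|G_k\|\Big)^\gamma\Big]\le C\quad\text{a.s.}
\]
As $\al_k$ decreases, summation by parts gives \eqref{avg}. By H\"older's inequality, the sum in \eqref{window} is at most $\al_n((r-1)n+1)^{1-1/\gamma}(Cn)^{1/\gamma}$ for large $n$. Since $n\al_n/t_n\to1-\al$, this gives \eqref{window} with $\beta=1-1/\gamma$.
\end{proof}

\section{Results on stochastic approximation}\label{app:SA}
We use the following special cases of known results, with $\al_k$ as in Assumption \ref{a:step}.

\begin{lem}[\cite{RS}]\label{lem:RS}
Let $v_k,\phi_k\ge0$ be adapted to $\F_k$, with $\E_kv_{k+1}\le v_k-\phi_k+C\al_k^2$. Then a.s.\ $v_k$ has a finite limit and $\sum_k\phi_k<\infty$.
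\end{lem}

\begin{lem}[\cite{Chung}]\label{lem:chung}
If nonnegative numbers $v_k$ satisfy $v_{k+1}\le(1-c\al_k)v_k+C\al_k^2$ for all large $k$, then $\limsup_kv_k/\al_k\le C/c$.
\end{lem}

\begin{lem}[{\cite[Theorem 3.3.1]{Chen}, \cite[Theorem 1]{PJ}}]\label{lem:lin}
Let $H$ be symmetric and positive definite on a Euclidean space, and let $\Lambda_{k+1}=\Lambda_k-\al_k(H\Lambda_k+s_k)$ with $\Lambda_1=0$. Suppose that $s_k$ is $\F_{k+1}$-measurable, $\E_ks_k=0$, and $\E_k[s_ks_k^T]$ converges a.s.\ to a constant matrix $\Gamma$. Suppose also that $\|s_k\|\le Z_k$, where the $Z_k$ are identically distributed and square integrable, and $Z_k$ is independent of $\F_k$. Then
\[
\frac{\Lambda_k}{\sqrt{\al_k}}\xrightarrow{d}N\Big(0,\int_0^\infty e^{-Ht}\Gamma e^{-Ht}\,dt\Big),\qquad\frac1{\sqrt n}\sum_{k=1}^n\Lambda_k\xrightarrow{d}N(0,H^{-1}\Gamma H^{-1}).
\]
\end{lem}
The domination by $Z_k$ implies the moment and Lindeberg conditions of the cited theorems. A singular $\Gamma$ reduces to the nonsingular case by adding an independent Gaussian sequence to $s_k$ and dividing characteristic functions.

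\end{document}
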